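\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Exact Gradient Leakage in Transformer\\ without a Good Initial Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient leakage attacks reconstruct private training data from shared gradients. For transformers, Li, Song, Wang and Yang analyzed a Newton attack on softmax regression that takes $O(\log(1/\epsilon))$ steps, provided it starts close to the answer. We determine when gradients identify the data, and give attacks that need no starting point. For softmax regression with $n$ affinely independent rows, $n-2$ gradients never identify the data, while $n$ generic gradients do, up to a shift and the order of the rows. For the attention layer from which softmax regression is derived, one gradient identifies any $n<d$ linearly independent tokens in $\R^d$, for almost all weights and every mask. Under a causal mask, we compute the tokens exactly from that gradient in $O(d^4/(d-n))$ arithmetic operations. Without a mask, $n+2$ gradients give an exact polynomial-time attack. Finally, suppose the labels and the rest of the network are unknown. If the tokens are normalized and $n$ is at most the head dimension plus one, the query and key gradients of three causal heads reveal the sequence up to one sign, and those of two heads do not. The attacks use no vocabulary, no gradient with respect to the input, and no control over the weights.
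\end{abstract}

\section{Introduction}

Transformers \cite{vsp+17} are often trained on data that its owners cannot publish. Federated learning \cite{mmr+17} lets each owner keep the data and send gradients instead. Deep Leakage from Gradients (DLG) \cite{zlh19} showed that this may not protect the data, since an attacker can search for an input whose gradient matches the observed one.

Li, Song, Wang and Yang \cite{lswy23} studied this attack in the following model of attention.

\begin{definition}[Softmax regression \cite{dls23,lswy23}]\label{def:softmax}
For data $A\in\R^{n\times d}$, a known target $b\in\R^n$ and a weight $x\in\R^d$, let
\begin{align*}
f(A,x):=\frac{\exp(Ax)}{\langle \exp(Ax),\one\rangle},\qquad
L_f(A,x):=0.5\|f(A,x)-b\|_2^2,\qquad g(A,x):=\nabla_x L_f(A,x).
\end{align*}
\end{definition}

Their main theorem states that a Newton method reaches an $\epsilon$-neighborhood of an optimal solution $A^*$ of the gradient matching problem in $O(\log(\|A_0-A^*\|_F/\epsilon))$ steps, if the initial point $A_0$ is close enough to $A^*$. This leaves two questions. Is the optimal solution the private data? Can it be found by an attacker who does not already know it approximately?

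Our contribution has three parts.
\begin{itemize}
\item {\bf Number of gradients.} In softmax regression, one gradient does not identify the data, and neither do $n-2$. With $n-1$ gradients, Newton's method converges locally to the true data in $O(\log\log(1/\epsilon))$ steps. With $n$ gradients, the solution is globally unique up to a shift and the order of the rows (Theorem~\ref{thm:softmax}).
\item {\bf Attack without an initial point.} Softmax regression is a relaxation of an attention layer. For the layer itself, one gradient identifies the data. With a causal mask, linear algebra computes the data exactly from that gradient. With no mask, it does so from $n+2$ gradients (Theorem~\ref{thm:main}).
\item {\bf Attack without a target.} Inside an unknown network with unknown labels, the query and key gradients of three causal heads reveal a normalized sequence up to sign. The number three is optimal (Theorem~\ref{thm:heads}).
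\end{itemize}
To our knowledge, these are the first exact polynomial-time guarantees for continuous inputs that use only the gradients of unmodified attention weights.

\section{Related Work}

We review three areas: attacks with guarantees, identifiability, and the matrix methods that our algorithms build on.

\paragraph{Gradient Leakage.}
The closest exact attacks are APRIL \cite{lzz+22} and DAGER \cite{pdb+24}. APRIL recovers the input of an attention layer from a linear system, but it needs the gradient with respect to that input, which it reads from a trainable position embedding. DAGER finds the span of the tokens from the weight gradients and tests each word of a finite vocabulary against it. We need neither the input gradient nor a vocabulary. SPEAR \cite{dbmv24} is exact for fully connected layers and relies on ReLU sparsity. Tensor methods give approximate recovery for wide two-layer networks \cite{wll23,lwcl24}. Malicious-server attacks \cite{fgr+23} choose the weights. The recent attacks TIGER \cite{kpdv26} and \cite{bl26} put subspace information into nonconvex objectives and are evaluated empirically. DAGER and TIGER use causality in the forward pass, to extend a prefix. We use the triangular form that causality gives to the gradient of the attention scores, a matrix studied for interpretability in \cite{kw24}.

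\paragraph{Attention Theory and Identifiability.}
Softmax regression was introduced in \cite{dls23}. The work \cite{dsxy23} recovers data from attention weights and outputs, again from a good initial point. The work \cite{bshk26} learns attention weights from chosen inputs. Analyticity is used in \cite{nmc+25} to prove that language models are almost surely injective on discrete prompts, and in \cite{son02} to count the experiments that identify a parameter. Our proof of Theorem~\ref{thm:softmax} takes from \cite{fef94} the idea of reading a network from its complex poles. It also uses the shape of the amoeba of a hyperplane \cite{fpt00}.

\paragraph{Matrix Equations and Decompositions.}
The value gradient gives a T-Riccati equation, whose link to palindromic pencils is known \cite{bimp22}. In our case the pencil is singular, which makes the solution unique. The three-head attack is a triangular variant of Jennrich's algorithm \cite{lra93}; see \cite{cv16} for joint triangularization. It starts from the generalized Nystr\"om formula \cite{nak20}.

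\section{Background}

Section~\ref{sub:attention} defines the attention layer. Section~\ref{sub:earlier} explains what the earlier guarantee leaves open.

\subsection{Attention Layer and Softmax Regression}\label{sub:attention}

A \emph{mask} is a list of sets $I_1,\dots,I_n\subseteq[n]$ with $i\in I_i$. It is \emph{full} if $I_i=[n]$ for all $i$, and \emph{causal} if $I_i\subseteq[i]$ for all $i$. Causal masks include sliding windows and batches of several sequences. For $C\in\R^{n\times n}$, let $P(C)$ be the matrix with entries
\begin{align*}
P(C)_{ij}:=\exp(C_{ij})\Big/\sum_{k\in I_i}\exp(C_{ik})\quad\text{for } j\in I_i,
\qquad P(C)_{ij}:=0\quad\text{otherwise}.
\end{align*}

\begin{definition}[Attention loss]\label{def:att}
For data $X\in\R^{n\times d}$, a target $Y\in\R^{n\times d}$ and weights $w=(Q,K,V)\in(\R^{d\times d})^3$, let
\begin{align*}
L_{\rm att}(X,w):=0.5\|P(XQK^\top X^\top)XV-Y\|_F^2 .
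\end{align*}
Its gradient in $w$ is denoted by $\mathsf g(X,w)=(G_Q,G_K,G_V)$.
\end{definition}

With the full mask, this is the loss in \cite[Section 3.1]{lswy23}. Softmax regression is obtained there by fixing $V$, flattening $QK^\top$ into $x$, and replacing a Kronecker product of data matrices by a free matrix $A$. We keep the structure that this relaxation removes.

\subsection{Gradient Matching and Newton's Method}\label{sub:earlier}

Theorem 5.5 of \cite{lswy23} concerns the objective $0.5\|g(A',x)-g(A,x)\|_2^2$ in the variable $A'$. Positive definiteness of the Hessian is obtained by adding $\tau\|A'\|_F^2$ with a large $\tau$. At the true data, the regularized objective has gradient $2\tau A$. So its minimizer is not the true data unless $A=0$. A recovery guarantee therefore needs uniqueness and a positive definite Hessian without this term.

\section{Preliminary}

\subsection{Notations}

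We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $e_i$ for a standard basis vector, $\circ$ for the entrywise product, and $B^\dagger$ for the pseudo-inverse. The rows of $X,Y,P,M,U$ are written as column vectors $x_i,y_i,p_i,m_i,u_i$. Running time counts exact arithmetic operations and comparisons on real numbers.

``Almost every'' (a.e.) refers to Lebesgue measure, with the data and target fixed. A statement for a.e.\ $w$ holds with probability one under Gaussian initialization, or after an arbitrarily small Gaussian perturbation of any fixed weights. A statement for a.e.\ $(w_1,\dots,w_m)$ holds with probability one whenever each $w_t$ has a density conditional on the earlier rounds.

\subsection{Problem Definitions}

\begin{definition}[Attack]\label{def:attack}
The attacker knows the mask, the target $Y$, the weights $w_1,\dots,w_m$ and the gradients $\mathsf g(X,w_t)$, and must output $X$. The matching objective is
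\begin{align*}
L_g(X'):=0.5\sum_{t=1}^m\|\mathsf g(X',w_t)-\mathsf g(X,w_t)\|_F^2 .
\end{align*}
For softmax regression it is $L_g(A'):=0.5\sum_{t=1}^m\|g(A',x^{(t)})-g(A,x^{(t)})\|_2^2$.
\end{definition}

\section{Recover Data from Gradient}

Section~\ref{sub:count} counts the gradients needed in softmax regression. Section~\ref{sub:hessian} treats the Hessian for the attention layer, and Section~\ref{sub:main} states the main result.

\subsection{Softmax Regression Needs Many Gradients}\label{sub:count}

A \emph{shift} $A\mapsto A+\one v^\top$ does not change $f$, so $A$ can be recovered only up to shifts.

\begin{theorem}[Number of gradients]\label{thm:softmax}
Let $n\ge3$ and $b\in\R^n$. Let $A\in\R^{n\times d}$ have affinely independent rows.
\begin{itemize}
\item {\bf Part 1.} For any $m\le n-2$ weights, there are unit vectors $c\perp\one$ and $v$ such that $L_g(A+scv^\top)=0$ for all $s\in\R$.
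\item {\bf Part 2.} For a.e.\ choice of $m\ge n-1$ weights, $\nabla^2L_g(A)$ is positive definite modulo shifts. After the last row is fixed to zero, Newton's method from a close enough point recovers $A$ to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps.
\item {\bf Part 3.} For a.e.\ choice of $m\ge n$ weights, every global minimizer of $L_g$ equals $A$ up to a shift and a permutation of the rows.
\end{itemize}
\end{theorem}

By Part 1, no algorithm recovers the data from one gradient in this model, however good the initial point is. Indeed, the inputs $A\pm\rho cv^\top$ are both at distance $\rho$ from $A$ and have the same gradient. The proof is in Appendix~\ref{app:softmax}.

\subsection{Hessian is Positive Definite without Regularization}\label{sub:hessian}

The attention layer has no such flat directions.

\begin{lemma}\label{lem:hessian}
Let $2\le n<d$, let $X,Y\in\R^{n\times d}$ have rank $n$, and fix any mask. For a.e.\ $w$, the objective $L_g$ with $m=1$ satisfies $\nabla^2L_g(X)\succ0$.
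\end{lemma}

The proof is in Appendix~\ref{app:unique}.

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Main result]\label{thm:main}
Let $2\le n<d$, and let $X,Y\in\R^{n\times d}$ be any matrices of rank $n$.
\begin{itemize}
\item {\bf Part 1 (any mask).} For a.e.\ $w$, the matrix $X$ is the only matrix in $\R^{n\times d}$ with gradient $\mathsf g(X,w)$. Newton's method on $L_g$ from a close enough point reaches it to accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps.
\item {\bf Part 2 (causal mask).} There is a deterministic algorithm that, for a.e.\ $w$, outputs $X$ exactly from the single gradient $\mathsf g(X,w)$ in time $O(d^4/(d-n))$.
\item {\bf Part 3 (full mask).} There is a deterministic algorithm that, for a.e.\ $(w_1,\dots,w_{n+2})$, outputs $X$ exactly from the $n+2$ gradients in time $O(nd^4+n^9)$.
\end{itemize}
The algorithms of Parts 2 and 3 take no initial point and need no bound on the data or the weights.
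\end{theorem}

For $n\le d/2$, the time in Part 2 is $O(d^3)$. The range $n<d$ is optimal up to a factor of two. By Lemma~\ref{lem:grad}, the gradient depends on $X$ through $2d^2$ analytic functions. So if $n>2d$, the constant rank theorem places a.e.\ $X$ on a curve of inputs with the same gradient.

The attack has two stages. Write $P=P(XQK^\top X^\top)$. First, $G_V$ is quadratic in $U=PX$, and the kernels of a few explicit matrices determine $U$ (Appendix~\ref{app:value}). Second, in the basis given by $U$, the gradient in $QK^\top$ is $P^{-\top}\cdot(SP^{-1})$, where $S$ is the gradient of the scores. Under a causal mask, this is an upper triangular matrix times a lower triangular one. Gaussian elimination separates the factors, and the identity $P\one=\one$ fixes their scale (Appendix~\ref{app:main}).

\section{Recover Data without the Target}

An attention layer inside a deep network has no known target. In this section the rest of the network is unknown to the attacker.

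\begin{definition}[Multi-head layer in an unknown network]\label{def:heads}
Let $I_i=[i]$ and $r\le d$. Head $h\in[H]$ has weights $Q_h,K_h,V_h\in\R^{d\times r}$ and $R_h\in\R^{r\times d}$. The loss is $\ell(\mathcal A,\theta)$, where
\begin{align*}
\mathcal A:=\sum_{h=1}^H P(XQ_hK_h^\top X^\top)XV_hR_h
\end{align*}
and $\theta\in\R^q$ collects the later weights. The function $\ell$ may depend on $X$ and on private labels. We call it \emph{admissible} if it is real-analytic and $\nabla_{\mathcal A}\ell(0,\theta_0)$ has rank $n$ for some $\theta_0$.
\end{definition}

The squared loss with an unknown target of rank $n$ is admissible. So is next-token cross-entropy on the logits $(X+\mathcal A)\Theta$, if $X$ has rank $n$ and there are at least $2n$ words. To see this, let the rows of $W$ be indicators of $n$ distinct words that are not labels, and take $\Theta=tX^\dagger W$. Then $t^{-1}\nabla_{\mathcal A}\ell(0,\Theta)X^\top\to I_n$ as $t\to\infty$. Inserting analytic residual blocks preserves admissibility, because zero output weights switch them off.

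We assume that the tokens have unit norm. RMS normalization provides this once its gain is absorbed into the weights.

\begin{theorem}[Three heads suffice, two do not]\label{thm:heads}
Let $X\in\R^{n\times d}$ have linearly independent unit rows, with $2\le n\le r+1$. Let $\ell$ be admissible. For a.e.\ choice of all weights, including $\theta$, the following hold.
\begin{itemize}
\item {\bf Part 1.} Let $H\ge3$. Given only $Q_h,K_h$ and their gradients for $h=1,2,3$, an algorithm outputs $X$ or $-X$. It uses one eigendecomposition, one square root and $O(d^4)$ further operations.
\item {\bf Part 2.} Let $H=2$, $2r\le d$ and $n\ge3$. There are an input $X'\ne\pm X$ with linearly independent unit rows and an admissible loss that give the same query and key gradients.
\end{itemize}
\end{theorem}

The sign cannot be recovered, because $(X,\ell(\mathcal A,\theta))$ and $(-X,\ell(-\mathcal A,\theta))$ define the same function of the weights. The proof is in Appendix~\ref{app:heads}.

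\section{Conclusion}

One gradient of an attention layer identifies its input, and under a causal mask the input follows from linear algebra. This replaces a local, approximate guarantee by a global, exact one.

Several problems remain open. For the full mask we prove uniqueness from one gradient, but our polynomial-time attack uses $n+2$. For softmax regression we prove uniqueness and local convergence, but give no global algorithm. All results assume exact gradients and exact arithmetic. We do not bound condition numbers or the radius of Newton convergence, so the results do not contradict the noise defense of \cite{lswy23}. Rotary position embeddings are not covered.

\newpage
\appendix
\section*{Appendix}

{\bf Roadmap.} Appendix~\ref{app:prelim} collects standard facts and computes the gradient. Appendix~\ref{app:value} inverts the value gradient. Appendix~\ref{app:unique} proves Lemma~\ref{lem:hessian} and Part 1 of Theorem~\ref{thm:main}, and Appendix~\ref{app:main} proves Parts 2 and 3. Appendix~\ref{app:heads} proves Theorem~\ref{thm:heads}. Appendix~\ref{app:softmax} proves Theorem~\ref{thm:softmax}.

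\section{Preliminary}\label{app:prelim}

\subsection{Facts}

\begin{fact}\label{fac:null}
Let $\psi:\R^a\to\R^{a'}$ be real-analytic.
\begin{itemize}
\item {\bf Part 1.} If $\psi\not\equiv0$, its zero set is null \cite{mit20}.
\item {\bf Part 2.} If the differential $\mathrm D\psi$ is surjective at one point, preimages of null sets are null.
\item {\bf Part 3.} If in addition $a=a'$, then for a.e.\ $z$ the map $\mathrm D\psi(z)$ is invertible and $\psi^{-1}(\psi(z))$ is countable.
\end{itemize}
\end{fact}
\begin{proof}
For Part 2, apply Part 1 to a minor of $\mathrm D\psi$. Outside a closed null set, $\psi$ is a submersion, so in local coordinates it is a projection. Countably many such charts suffice. For Part 3, Sard's theorem and Part 2 show that $\psi(z)$ is a regular value for a.e.\ $z$. The preimage of a regular value is discrete.
\end{proof}

We twice apply Fubini's theorem to the set of parameters that admit a second solution. Each time, this set is the projection of a locally closed set. It is therefore $\sigma$-compact and measurable.

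\begin{fact}[Newton's method, see {\cite[Theorem 1.2.5]{nes04}}]\label{fac:newton}
Suppose $\nabla L(z^*)=0$ and $\nabla^2L(z^*)\succeq lI$ with $l>0$. Suppose $\nabla^2L$ is $\gamma$-Lipschitz on a ball around $z^*$ of radius at most $l/(2\gamma)$. From any point of this ball, the errors $r_t$ of Newton's method satisfy
\begin{align*}
r_{t+1}\le\frac{\gamma r_t^2}{2(l-\gamma r_t)}\le\frac{\gamma r_t^2}{l},
\qquad\text{and hence}\qquad r_t\le\frac l\gamma\,2^{-2^t}.
\end{align*}
\end{fact}

At the true data the residual of $L_g$ is zero. So the Hessian of $L_g$ there is $\mathcal J^\top\mathcal J$, where $\mathcal J$ is the Jacobian of the observed gradients with respect to the data. Since $L_g$ is analytic, Fact~\ref{fac:newton} applies whenever $\mathcal J$ is injective.

\subsection{Gradient Closed-Form}

Let $J(p):=\diag(p)-pp^\top$. Let $S(P,M)\in\R^{n\times n}$ be the matrix whose $i$-th row is
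\begin{align*}
J(p_i)m_i=p_i\circ m_i-\langle p_i,m_i\rangle p_i .
\end{align*}

\begin{lemma}\label{lem:grad}
If the following conditions hold
\begin{itemize}
\item Let $C=XQK^\top X^\top$, $P=P(C)$ and $U=PX$.
\item Let $E$ be the gradient of the loss in the head output $UV$. For $L_{\rm att}$, this is $E=UV-Y$.
\item Let $M=EV^\top X^\top$, $S=S(P,M)$ and $G=X^\top SX$.
\end{itemize}
Then, we have
\begin{itemize}
\item {\bf Part 1.} $G_Q=GK$, $G_K=G^\top Q$ and $G_V=U^\top E$.
\item {\bf Part 2.} $S\one=0$, and $S_{ij}=0$ for $j\notin I_i$.
\item {\bf Part 3.} For $L_{\rm att}$ with $X,Y$ of rank $n$, a property of a.e.\ $(C,M)$ holds for a.e.\ $w$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient in $P$ is $M$, and the Jacobian of $p_i$ in the $i$-th row of $C$ is $J(p_i)$. So the gradient in $C$ is $S$, and the gradient in $QK^\top$ is $G$. Part 1 follows from the chain rule. Part 2 follows from the formula for the rows of $S$. At $(Q,K,V)=(0,I_d,0)$, the differential of $w\mapsto(C,M)$ sends $(\dot Q,0,\dot V)$ to $(X\dot QX^\top,-Y\dot V^\top X^\top)$. It is surjective, so Part 3 follows from Fact~\ref{fac:null}.
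\end{proof}

In Appendices~\ref{app:value}--\ref{app:main} we use this notation and the hypotheses of Theorem~\ref{thm:main}. For a.e.\ $w$, the matrices $K$ and $V$ are invertible, so $G=G_QK^{-1}$ is known. The matrix $P$ is also invertible for a.e.\ $w$, because $\det P(C)$ is analytic and $P(tI_n)\to I_n$ as $t\to\infty$. We assume these properties from now on.

\section{Core Tool: Inverting the Value Gradient}\label{app:value}

Let $k:=\lceil d/(d-n)\rceil$ and $\Lambda:=\{2,\dots,k+1\}$. Define
\begin{align*}
\ov Y:=YV^{-1},\qquad F:=U-\ov Y,\qquad \Gamma:=G_VV^{-1}=U^\top F .
\end{align*}
The attacker knows $\ov Y$ and $\Gamma$.

\begin{definition}
The pair $(U,F)$ is \emph{nondegenerate} if
\begin{itemize}
\item[(i)] $F-\lambda U$ and $U-\lambda F$ have rank $n$ for every $\lambda\in\Lambda$, and
\item[(ii)] the spaces $\ker(F-\lambda U)$, $\lambda\in\Lambda$, together span $\R^d$.
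\end{itemize}
\end{definition}

\begin{lemma}\label{lem:nondeg}
For a.e.\ $w$, the pair $(U,F)$ is nondegenerate.
\end{lemma}
\begin{proof}
Fix $Q,K$ with $P$ invertible, so that $U$ is fixed and has rank $n$. Condition (ii) says that the row spaces of the matrices $F-\lambda U$ have zero intersection. Given (i), this means that the linear map
\begin{align*}
(a_\lambda)_{\lambda\in\Lambda}\mapsto\big((F-\lambda U)^\top a_\lambda-(F-2U)^\top a_2\big)_{\lambda\in\Lambda}
\end{align*}
is injective. So nondegeneracy says that certain matrices, with entries affine in $F$, have full rank.

We give one nondegenerate $F$, built from Kronecker blocks. Split $[d]$ into $d-n$ nonempty intervals of length at most $k$. There are $n$ pairs $(j,j+1)$ that lie inside an interval. For each, give $U_0$ the row $e_j^\top$ and $F_0$ the row $e_{j+1}^\top$. Condition (i) holds for $(U_0,F_0)$. The kernel of $F_0-\lambda U_0$ consists of the vectors that are geometric with ratio $\lambda$ on each interval. So (ii) follows from the Vandermonde determinant. Now write $U=U_0B$ with $B$ invertible. Then $(U,F_0B)$ is nondegenerate.

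A product of minors therefore gives a nonzero polynomial $\pi$ such that $\pi(\ov Y)\ne0$ implies nondegeneracy. As $V$ varies, $YV^{-1}$ ranges over all matrices of rank $n$. Hence $\pi(YV^{-1})$ is a nonzero rational function of $V$, and it is nonzero for a.e.\ $V$.
\end{proof}

\begin{lemma}\label{lem:value}
If $(U,F)$ is nondegenerate, then we have
\begin{itemize}
\item {\bf Part 1.} $U$ is the only solution $U'\in\R^{n\times d}$ of $U'^\top(U'-\ov Y)=\Gamma$. It can be computed in time $O(kd^3)=O(d^4/(d-n))$.
\item {\bf Part 2.} If $\dot U^\top F+U^\top\dot U=0$, then $\dot U=0$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} Define the known matrices
\begin{align*}
N_\lambda:=(1-\lambda)(\Gamma-\lambda\Gamma^\top)-\lambda\ov Y^\top\ov Y .
\end{align*}
Let $U'$ be any solution and let $F'=U'-\ov Y$. We have
\begin{align*}
(U'-\lambda F')^\top(F'-\lambda U')
= &~ \Gamma+\lambda^2\Gamma^\top-\lambda(U'^\top U'+F'^\top F')\\
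= &~ \Gamma+\lambda^2\Gamma^\top-\lambda(\ov Y^\top\ov Y+\Gamma+\Gamma^\top)\\
= &~ N_\lambda,
\end{align*}
where the first step uses $U'^\top F'=\Gamma$, the second step uses $\ov Y=U'-F'$, and the last step collects terms.

Taking $U'=U$ and using (i) shows that $N_\lambda$ has rank $n$ for $\lambda\in\Lambda$. So both factors have rank $n$ for every solution $U'$, and
\begin{align*}
\ker N_\lambda=\ker(F'-\lambda U')=\ker\big((1-\lambda)U'-\ov Y\big).
\end{align*}
Thus $U'v=\ov Yv/(1-\lambda)$ for all $v\in\ker N_\lambda$. By (ii) these kernels span $\R^d$, so these equations determine $U'$. The algorithm computes the $k$ kernels, which have $k(d-n)\le2d$ basis vectors in total, and solves the equations.

{\bf Proof of Part 2.} Let $Fv=\lambda Uv$ with $\lambda\in\Lambda$. Applying the hypothesis and its transpose to $v$ gives
\begin{align*}
\lambda\dot U^\top Uv+U^\top\dot Uv=0,\qquad F^\top\dot Uv+\dot U^\top Uv=0 .
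\end{align*}
Hence $(U-\lambda F)^\top\dot Uv=0$. Then (i) gives $\dot Uv=0$, and (ii) gives $\dot U=0$.
\end{proof}

\section{Uniqueness and Positive Definite Hessian}\label{app:unique}

Define $\Psi(C):=P(C)\,C\,P(C)^\top$. For every input, $\Psi(C)=UQK^\top U^\top$. At $C=tI_n$ we have $P(C)=I_n+O(e^{-t})$ and $\mathrm DP(C)=O(e^{-t})$. So $\mathrm D\Psi(tI_n)$ tends to the identity as $t\to\infty$. By Fact~\ref{fac:null}, for a.e.\ $C$,
\begin{align}\label{eq:regular}
\mathrm D\Psi(C)\text{ is invertible}\quad\text{and}\quad\Psi^{-1}(\Psi(C))\text{ is countable}.
\end{align}
By Part 3 of Lemma~\ref{lem:grad}, this also holds for a.e.\ $w$.

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
Let $\dot X$ be a direction in which the derivative of $\mathsf g$ vanishes, and mark derivatives in this direction by dots. Then $\dot\Gamma=\dot U^\top F+U^\top\dot U=0$. Lemmas~\ref{lem:nondeg} and~\ref{lem:value} give $\dot U=0$. Hence $\mathrm D\Psi(C)\dot C=0$, and Eq.~\eqref{eq:regular} gives $\dot C=0$. So $\dot P=0$ and $P\dot X=\dot U=0$. As $P$ is invertible, $\dot X=0$. Thus the Jacobian $\mathcal J$ is injective.
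\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
The Newton rate follows from Lemma~\ref{lem:hessian} and Fact~\ref{fac:newton}. It remains to prove uniqueness.

Suppose $X'\ne X$ has the same gradient, and mark its matrices by primes. Lemma~\ref{lem:value} gives $U'=U$. Hence $E'=E$ and $\Psi(C')=\Psi(C)$. Since $P'X'=U$ has rank $n$, the matrix $P'$ is invertible. So $X'=TX$, where $T:=P'^{-1}P\ne I_n$ and $T\one=\one$. Then $M'=MT^\top$. Since $X$ has rank $n$, the equality $G'=G$ becomes
\begin{align}\label{eq:second}
T^\top S(P',MT^\top)\,T=S(P,M).
\end{align}

Fix $C$ satisfying Eq.~\eqref{eq:regular}. There are countably many choices of $C'$. Each one determines $P'$ and $T$, and then Eq.~\eqref{eq:second} is linear in $M$. We claim that if it holds for all $M$, then $T=I_n$. Fix a row $i$.
\begin{itemize}
\item If $I_i=\{i\}$, the $i$-th rows of $P$ and $P'$ are both $e_i^\top$. From $P'T=P$ we get $T^\top e_i=e_i$.
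\item Otherwise, choose $m$ with $J(p_i)m\ne0$ and take $M=e_im^\top$. The right side of Eq.~\eqref{eq:second} has column space $\R e_i$. The column space of the left side lies in $\R\,T^\top e_i$. So $T^\top e_i$ is a multiple of $e_i$, and $T\one=\one$ gives $T^\top e_i=e_i$.
\end{itemize}
This proves the claim. So for a.e.\ $C$, the matrices $M$ that admit a solution with $T\ne I_n$ lie in countably many proper subspaces. By Fubini's theorem, such pairs $(C,M)$ form a null set. Part 3 of Lemma~\ref{lem:grad} completes the proof.
\end{proof}

\section{Exact Recovery: Main Result of Attack}\label{app:main}

Both algorithms first compute $U$ from each gradient by Lemma~\ref{lem:value}. Note that $UU^\dagger=I_n$, so $XU^\dagger=P^{-1}$.

\subsection{Causal Mask}

The algorithm is as follows.
\begin{enumerate}
\item Set $B\leftarrow(U^\dagger)^\top GU^\dagger$.
\item For $i=n,\dots,1$: if $I_i=\{i\}$, set $\hat\alpha_i\leftarrow e_i$. Otherwise set
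\begin{align*}
\hat\alpha_i\leftarrow\frac{Be_i}{\one^\top Be_i},\qquad B\leftarrow B-\frac{Be_ie_i^\top B}{B_{ii}} .
\end{align*}
\item Output the tokens $U^\top\hat\alpha_1,\dots,U^\top\hat\alpha_n$.
\end{enumerate}

\begin{lemma}\label{lem:lu}
If the mask is causal and $S_{ii}\ne0$ whenever $I_i\ne\{i\}$, then the algorithm outputs $X$.
\end{lemma}
\begin{proof}
Let $\alpha_i$ and $\beta_i$ be the $i$-th rows of $P^{-1}$ and $SP^{-1}$. Both matrices are lower triangular, so $\alpha_i$ and $\beta_i$ are supported on $[i]$. Moreover,
\begin{align*}
\one^\top\alpha_i=1,\qquad(\alpha_i)_i=1/P_{ii},\qquad(\beta_i)_i=S_{ii}/P_{ii}.
\end{align*}
We show that $B=\sum_{j\le i}\alpha_j\beta_j^\top$ at the start of iteration $i$, and that $\hat\alpha_i=\alpha_i$. For $i=n$, the formula for $B$ holds because $B=P^{-\top}SP^{-1}$.

If $I_i=\{i\}$, then $p_i=e_i$ and $J(p_i)=0$. So $\alpha_i=e_i$ and $\beta_i=0$, and both claims are preserved.

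Otherwise, only the term $j=i$ meets row $i$ or column $i$ of $B$. Hence
\begin{align*}
Be_i=(\beta_i)_i\,\alpha_i,\qquad e_i^\top B=(\alpha_i)_i\,\beta_i^\top,\qquad B_{ii}=(\alpha_i)_i(\beta_i)_i\ne0 .
\end{align*}
So $\hat\alpha_i=\alpha_i$, and the update subtracts exactly $\alpha_i\beta_i^\top$. Finally, $X=P^{-1}U$ gives $x_i=U^\top\alpha_i$.
\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Fix $Q,K$ and a row with $I_i\ne\{i\}$. We have
\begin{align*}
S_{ii}=P_{ii}(M_{ii}-\langle p_i,m_i\rangle)=P_{ii}\,\langle V^\top u_i-y_i,\;V^\top(x_i-u_i)\rangle .
\end{align*}
This is a polynomial in $V$ with linear part $-P_{ii}(x_i-u_i)^\top Vy_i$. Here $y_i\ne0$ since $Y$ has rank $n$. Also $x_i-u_i=X^\top(e_i-p_i)\ne0$. So $S_{ii}\ne0$ for a.e.\ $V$, and Lemma~\ref{lem:lu} applies. The three steps take time $O(d^3)$, so Lemma~\ref{lem:value} dominates the cost.
\end{proof}

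\subsection{Full Mask}

Without a mask, $S$ is not triangular. However, its only nonlinear ingredient is the entrywise product in the basis of the tokens, and this bilinear map is the same in every round. We treat it as an unknown.

\begin{proof}[Proof of Part 3 of Theorem~\ref{thm:main}]
Index the matrices of round $t$ by $t$. Let $\ov X:=P_1^{-1}$, so that $X=\ov XU_1$. The attacker knows $U_t$ and $E_t=U_tV_t-Y$, and can form
\begin{align*}
\ov U_t:=U_tU_1^\dagger=P_t\ov X,\quad
\ov M_t:=E_tV_t^\top U_1^\top=M_t\ov X^{-\top},\quad
\ov G_t:=(U_1^\dagger)^\top G_tU_1^\dagger=\ov X^\top S_t\ov X .
\end{align*}
The rows of the first two matrices are $\ov u_{t,i}=\ov X^\top p_{t,i}$ and $\ov m_{t,i}=\ov X^{-1}m_{t,i}$.

Consider the following linear system in a matrix $B\in\R^{n\times n}$ and a bilinear map $\mathcal T:\R^n\times\R^n\to\R^n$:
\begin{align}\label{eq:linear}
\mathcal T(\ov u_{t,i},\ov m_{t,i})-(B\ov G_t)^\top e_i=\langle\ov u_{t,i},\ov m_{t,i}\rangle\,\ov u_{t,i},
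\qquad t\in[n+2],\ i\in[n].
\end{align}
One solution is $B=\ov X^{-\top}$ and $\mathcal T(u,m)=\ov X^\top\big((\ov X^{-\top}u)\circ(\ov Xm)\big)$. Indeed, for this choice Eq.~\eqref{eq:linear} is the formula for the $i$-th row of $S_t$, multiplied by $\ov X^\top$. If the solution is unique, Gaussian elimination finds it in time $O(n^9)$, and we output $X=B^{-\top}U_1$.

To prove uniqueness, substitute $B'=B\ov X^\top$ and $\mathcal T'(p,m)=\ov X^{-\top}\mathcal T(\ov X^\top p,\ov X^{-1}m)$. The homogeneous system becomes
\begin{align}\label{eq:homog}
\mathcal T'(p_{t,i},m_{t,i})=\big(B'S(P_t,M_t)\big)^\top e_i .
\end{align}
Its coefficients are polynomials on the affine space of tuples $(P_t,M_t)_t$ with $P_t\one=\one$. We give one point of this space where it has only the zero solution.
\begin{itemize}
\item For $t\le n$, take $P_t=I_n$ and $M_t=\one e_t^\top$. Then $S(P_t,M_t)=0$, and Eq.~\eqref{eq:homog} gives $\mathcal T'(e_i,e_t)=0$. So $\mathcal T'=0$.
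\item For $t=n+1,n+2$, take $P_t=\one\one^\top/n$. Then $S(P_t,M_t)=\frac1nM_t(I_n-\one\one^\top/n)$ can be any matrix with zero row sums. Since $2(n-1)\ge n$, we can choose two such matrices whose columns together span $\R^n$. Then $B'=0$.
\end{itemize}
So some maximal minor is a nonzero polynomial on this affine space. The image of $C\mapsto P(C)$ is the set of positive stochastic matrices, which is open in $\{P:P\one=\one\}$. Hence the minor is a nonzero analytic function of $(C_t,M_t)_t$. By Fact~\ref{fac:null} and the differential computed in Part 3 of Lemma~\ref{lem:grad}, it is nonzero for a.e.\ $(w_1,\dots,w_{n+2})$.
\end{proof}

\section{Recovery from Three Heads}\label{app:heads}

\subsection{Triangular Form}

Let $\delta_j:=x_j-x_{j+1}$ for $j<n$, and let $\delta_n:=x_n$. These vectors are linearly independent. Let $D_+$ have rows $\delta_2,\dots,\delta_n$, and let $D_-$ have rows $\delta_1,\dots,\delta_{n-1}$. Since $r\ge n-1$, the matrices $D_+Q_h$, $D_-K_h$ and $D_-V_h$ have rank $n-1$ for a.e.\ weights.

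Lemma~\ref{lem:grad} applies to head $h$ with $E_h=\nabla_{\mathcal A}\ell\cdot R_h^\top$, and defines $S_h$ and $G_h$. Let $\mathcal L$ be the space of lower triangular $(n-1)\times(n-1)$ matrices.

\begin{lemma}\label{lem:tri}
Under the hypotheses of Theorem~\ref{thm:heads}, we have
\begin{itemize}
\item {\bf Part 1.} $G_h=D_+^\top L_hD_-$ for a unique $L_h\in\mathcal L$. If $D_-V_h$ has rank $n-1$, the linear map $E_h\mapsto L_h$ is onto $\mathcal L$.
\item {\bf Part 2.} A property of a.e.\ $(L_1,\dots,L_H)\in\mathcal L^H$ holds for a.e.\ weights.
\item {\bf Part 3.} If $D_+Q_h$ and $D_-K_h$ have rank $n-1$, then $G_h=G_{Q_h}(Q_h^\top G_{Q_h})^\dagger G_{K_h}^\top$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} We drop the index $h$. We have
\begin{align*}
G=\sum_{i>j}S_{ij}\,x_i(x_j-x_i)^\top=\sum_{a>b}g_{ab}\,\delta_a\delta_b^\top
\end{align*}
for some numbers $g_{ab}$, where the first step uses Part 2 of Lemma~\ref{lem:grad}, and the second step uses $x_i=\sum_{a\ge i}\delta_a$ and $x_j-x_i=\sum_{j\le b<i}\delta_b$. Set $L_{a-1,b}:=g_{ab}$.

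The lower triangular matrices $S$ with $S\one=0$ form a space of dimension $\binom n2=\dim\mathcal L$. The map $S\mapsto L$ is injective because $X$ has rank $n$, so it is a bijection.

The $i$-th row of $S$ is $J(p_i)m_i$, where $m_i=XVE^\top e_i$. The consecutive differences of the entries of $m_i$ form the vector $D_-VE^\top e_i$, which is arbitrary. So $m_i$ is arbitrary modulo $\one$. Now $J(p_i)\one=0$, and the range of $J(p_i)$ consists of all zero-sum vectors supported on $[i]$. So $E\mapsto S$ is onto.

{\bf Proof of Part 2.} The map from the weights to $(L_h)_h$ is analytic. Consider a point where all $R_h=0$, $\theta=\theta_0$, and all $D_-V_h$ have rank $n-1$. Varying the matrices $R_h$ gives $\dot E_h=\nabla_{\mathcal A}\ell(0,\theta_0)\dot R_h^\top$, which is arbitrary by admissibility. By Part 1 the differential is surjective, so Fact~\ref{fac:null} applies.

{\bf Proof of Part 3.} Let $B:=Q^\top GK=(D_+Q)^\top L(D_-K)$. In $BB^\dagger B=B$, cancel $(D_+Q)^\top$ on the left and $D_-K$ on the right. This gives $LD_-KB^\dagger Q^\top D_+^\top L=L$. Multiplying by $D_+^\top$ and $D_-$ gives $(GK)B^\dagger(Q^\top G)=G$.
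\end{proof}

\subsection{Three Heads Suffice}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:heads}]
For a.e.\ $(L_1,L_2)$, the matrix $L_1$ is invertible and $L_2L_1^{-1}$ has distinct diagonal entries. Then $L_2L_1^{-1}$ has a unit lower triangular eigenvector matrix $N$. The map
\begin{align*}
L_3\mapsto\Omega:=N^{-1}L_3L_1^{-1}N
\end{align*}
is a linear bijection of $\mathcal L$. So for a.e.\ $L_3$, all entries $\Omega_{j+1,j}$ are nonzero. By Lemma~\ref{lem:tri}, these properties hold for a.e.\ weights, and the attacker can compute $G_1,G_2,G_3$.

{\bf Step 1: eigenvectors.} We have $G_1^\dagger=D_-^\dagger L_1^{-1}(D_+^\top)^\dagger$. Hence $G_hG_1^\dagger D_+^\top=D_+^\top L_hL_1^{-1}$. Diagonalize $G_2G_1^\dagger$ on the column space of $G_1$. This gives the columns $\xi_1,\dots,\xi_{n-1}$ of $\Xi:=D_+^\top N$, up to order and scale.

{\bf Step 2: order.} We have $\Xi^\dagger G_3G_1^\dagger\Xi=\Omega$. Rescaling the columns of $\Xi$ does not change the zero pattern of this matrix. Reordering them permutes its rows and columns together. Since $\Omega_{j+1,j}\ne0$, the result is lower triangular only if $\xi_j$ precedes $\xi_{j+1}$ for every $j$. So a topological sort of the nonzero off-diagonal entries finds the true order.

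{\bf Step 3: directions.} Let $\eta_1,\dots,\eta_{n-1}$ be the rows of $\Xi^\dagger G_1=N^{-1}L_1D_-$, which are now known up to scale. Both $N$ and $N^{-1}L_1$ are invertible and lower triangular. So
\begin{align*}
\spn(\xi_j,\dots,\xi_{n-1})=\spn(\delta_{j+1},\dots,\delta_n),\qquad
\spn(\eta_1,\dots,\eta_j)=\spn(\delta_1,\dots,\delta_j).
\end{align*}
Therefore $\R\delta_1=\R\eta_1$ and $\R\delta_n=\R\xi_{n-1}$. For $1<j<n$,
\begin{align*}
\R\delta_j=\spn(\eta_1,\dots,\eta_j)\cap\spn(\xi_{j-1},\dots,\xi_{n-1}).
\end{align*}

{\bf Step 4: tokens.} We have $x_n=\pm\xi_{n-1}/\|\xi_{n-1}\|_2$. For $j<n$, the equality $\|x_{j+1}+\delta_j\|_2=\|x_{j+1}\|_2$ gives $\|\delta_j\|_2^2=-2\langle x_{j+1},\delta_j\rangle$. Hence
\begin{align}\label{eq:reflect}
x_j=x_{j+1}-2\frac{\langle x_{j+1},\delta_j\rangle}{\|\delta_j\|_2^2}\,\delta_j .
\end{align}
The right side is linear in $x_{j+1}$ and depends on $\delta_j$ only through the line $\R\delta_j$. So the recursion returns $\pm X$. Apart from the eigendecomposition and one square root, the algorithm performs $O(n)$ matrix computations of cost $O(d^3)$ each.
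\end{proof}

\subsection{Two Heads Do Not Suffice}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:heads}]
For $(s,t)\in\R^2$, let $\delta_1':=\delta_1+s\delta_2$ and $\delta_3':=\delta_3+t\delta_2$. Let $\delta_j':=\delta_j$ for all other $j$. Set $x_n':=\delta_n'/\|\delta_n'\|_2$, and define the other unit vectors $x_j'$ by Eq.~\eqref{eq:reflect} with primes.

The function $\prod_{j<n}\langle x'_{j+1},\delta'_j\rangle$ is analytic in $(s,t)$ and nonzero at the origin. Call $(s,t)$ \emph{good} if this function and $st$ are both nonzero. Then a.e.\ pair is good. For a good pair, each $x_j'-x_{j+1}'$ is a nonzero multiple of $\delta_j'$. So $X'$ has linearly independent unit rows. Also $X'\ne\pm X$, since $\delta_1'$ is not parallel to $\delta_1$.

Rewrite $G_h=\sum_{a>b}g^h_{ab}\delta_a\delta_b^\top$ in the primed basis. All terms have the form $\delta_a'\delta_b'^\top$ with $a>b$, except $\delta_2'\delta_2'^\top$. Its coefficient is $st\,g^h_{31}-s\,g^h_{21}-t\,g^h_{32}$. This vanishes for both heads exactly when
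\begin{align*}
g^h_{21}\cdot t^{-1}+g^h_{32}\cdot s^{-1}=g^h_{31},\qquad h=1,2 .
\end{align*}
This is a linear system in $(t^{-1},s^{-1})$, and it is invertible for a.e.\ coefficients. For a.e.\ right side, its solution comes from a good pair. By Part 2 of Lemma~\ref{lem:tri}, such a pair exists for a.e.\ weights. Fix it.

Now $G_1$ and $G_2$ have the triangular form of Lemma~\ref{lem:tri} with respect to $X'$. The matrices $D_-'$ and $D_-$ have the same row space, so $D'_-V_h$ has rank $n-1$. By Part 1 of that lemma, some $E_1',E_2'$ produce $G_1,G_2$ from $X'$.

Since $2r\le d$, the rows of $R_1$ and $R_2$ together are linearly independent for a.e.\ weights. So some $\Delta\in\R^{n\times d}$ satisfies $\Delta R_h^\top=E_h'$ for $h=1,2$. The output $\mathcal A'$ on $X'$ is nonzero, by the same independence and because $P_1'X'V_1\ne0$. Choose a polynomial loss whose gradient is $\Delta$ at $\mathcal A'$ and has rank $n$ at $0$. It is admissible. It gives the same $G_h$, and hence the same $G_{Q_h}$ and $G_{K_h}$.
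\end{proof}

\section{Number of Gradients for Softmax Regression}\label{app:softmax}

\subsection{Lower Bound}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:softmax}]
We have $g(A,x)=A^\top\zeta(Ax)$, where $\zeta(Ax):=J(f)(f-b)$ and $f=f(A,x)$. Since $m+1<n$, there is a unit vector $c$ orthogonal to $\one$ and to all $\zeta(Ax^{(t)})$. Since $m<n-1\le d$, there is a unit vector $v$ orthogonal to all $x^{(t)}$. Then $A_s:=A+scv^\top$ satisfies $A_sx^{(t)}=Ax^{(t)}$. Therefore
\begin{align*}
g(A_s,x^{(t)})=g(A,x^{(t)})+s\,\langle c,\zeta(Ax^{(t)})\rangle\,v=g(A,x^{(t)}).
\end{align*}
\end{proof}

\subsection{Two Helpful Lemmas}

Let $k:=n-1$. Identify $\R^n/\R\one$ with $\R^k$ by setting the last coordinate $z_n$ to zero. After a shift, the last row of each data matrix is zero, and we drop it. Then $A\in\R^{k\times d}$ has rank $k$, and $L_f(A,x)=\phi(Ax)$, where
\begin{align*}
\phi(z):=\frac{\sum_{i=1}^n(e^{z_i}-b_i\Sigma(z))^2}{2\Sigma(z)^2},\qquad \Sigma(z):=\sum_{i=1}^ne^{z_i}.
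\end{align*}
For $Z\in\R^{k\times k}$, let $W(Z)$ be obtained by applying $\nabla\phi$ to each column. Let $\Phi(Z):=Z^\top W(Z)$.

\begin{lemma}\label{lem:phi}
For a.e.\ $Z$, both $W(Z)$ and $\mathrm D\Phi(Z)$ are invertible, and $\Phi^{-1}(\Phi(Z))$ is countable.
\end{lemma}
\begin{proof}
By Fact~\ref{fac:null}, it suffices to find one $Z$ where both are invertible.

Fix $t\in[k]$ and $z_t=s$, and let the other $k-1$ coordinates tend to $-\infty$. Then $\phi$ tends to $0.5(p-b_t)^2+0.5(1-p-b_n)^2$ plus a constant, where $p=e^s/(1+e^s)$. Let $\omega_t(s)$ be the derivative of this limit. It is analytic and not identically zero. So we can choose $s_t$ at which $\omega_t(s)$ and $(s\,\omega_t(s))'$ are both nonzero.

Let $Z$ have diagonal entries $s_t$ and off-diagonal entries $-\tau$. The function $\phi$ is smooth in $z_t$ and in the variables $e^{z_i}$, $i\in[k]\setminus\{t\}$, even where these vanish. So at $Z$, the matrix $W$ and its first derivatives agree with those of $\diag(\omega_t(Z_{tt}))$ up to $O(e^{-\tau})$. In particular, $W(Z)$ is invertible for large $\tau$.

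It follows that $\mathrm D\Phi(Z)$ is within $O(\tau e^{-\tau})$ of the Jacobian of the map with entries $Z_{ti}\,\omega_t(Z_{tt})$. That Jacobian has entries $O(\tau)$. It is triangular when the diagonal variables are listed first. Its determinant is
\begin{align*}
\pm\prod_{t=1}^k\omega_t(s_t)^{k-1}\,(s\,\omega_t(s))'\big|_{s=s_t},
\end{align*}
which is nonzero and independent of $\tau$. The two determinants differ by $O(\tau^{k^2}e^{-\tau})$. So $\mathrm D\Phi(Z)$ is invertible for large $\tau$.
\end{proof}

\begin{lemma}\label{lem:sym}
If $T\in\R^{k\times k}$ is invertible and $\phi(Tz)=\phi(z)$ for all $z\in\R^k$, then $T$ acts on $\R^n/\R\one$ as a permutation of the coordinates.
\end{lemma}
\begin{proof}
Extend $\phi$ meromorphically to $\mathbb C^k$, and let $\mathcal Z:=\{\Sigma=0\}$. In the local coordinates $\nu_i=e^{z_i}$, the set $\mathcal Z$ is the hyperplane $1+\sum_{i\le k}\nu_i=0$. On it, the numerator of $\phi$ is $1+\sum_{i\le k}\nu_i^2$. This polynomial is positive at real points, so it is nonzero on a dense subset of the hyperplane. Hence $\mathcal Z$ is exactly the set of points near which $\phi$ is unbounded. The identity $\phi(Tz)=\phi(z)$ extends to $\mathbb C^k$, so $T\mathcal Z=\mathcal Z$. As $T$ is real, it preserves the set $\operatorname{Re}\mathcal Z$.

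A real $z$ lies in $\operatorname{Re}\mathcal Z$ if and only if $e^{z_1},\dots,e^{z_n}$ are the side lengths of a closed, possibly degenerate, planar polygon. This happens exactly when no length exceeds the sum of the others. So the complement of $\operatorname{Re}\mathcal Z$ is the disjoint union of the open convex sets
\begin{align*}
\mathcal D_i:=\Big\{z:\sum_{j\ne i}e^{z_j-z_i}<1\Big\},\qquad i\in[n].
\end{align*}
The map $T$ permutes these sets. After composing it with a permutation of the coordinates, we may assume $T\mathcal D_i=\mathcal D_i$ for all $i$. We show that $T$ is then the identity.

The map $T$ preserves the recession cone $\{z:z_j\le z_i\text{ for all }j\}$ of each $\mathcal D_i$. The cones with $i\ne j$ intersect in the ray through $-e_j$. So $Te_j=c_je_j$ in $\R^n/\R\one$, with $c_j>0$. The only linear relation among the $e_j$ in this quotient is $\sum_je_j=0$, so all $c_j$ equal one number $c$. Finally, $se_1\in\mathcal D_1$ if and only if $s>\log(n-1)$. This threshold is positive since $n\ge3$, so $c=1$.
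\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Parts 2 and 3 of Theorem~\ref{thm:softmax}]
Extra gradients only add constraints, so we may take $m=n-1$ in Part 2 and $m=n$ in Part 3. Let $\mathsf X$ have columns $x^{(1)},\dots,x^{(k)}$. Let $\mathsf G$ have the corresponding gradients as columns, and let $Z=A\mathsf X$. Then
\begin{align}\label{eq:stack}
\mathsf G=A^\top W(Z),\qquad \mathsf X^\top\mathsf G=\Phi(Z).
\end{align}
The linear map $\mathsf X\mapsto Z$ is onto. So the conclusion of Lemma~\ref{lem:phi} holds for a.e.\ $\mathsf X$.

{\bf Proof of Part 2.} Suppose the derivative of $\mathsf G$ in a direction $\dot A$ vanishes. The second identity in Eq.~\eqref{eq:stack} gives $\dot Z=0$. The first then gives $\dot A^\top W(Z)=0$, so $\dot A=0$. Thus the Jacobian is injective, the Hessian is positive definite, and Fact~\ref{fac:newton} applies.

{\bf Proof of Part 3.} Suppose $A'$ has the same first $k$ gradients. Then $Z'=A'\mathsf X$ lies in the countable set $\Phi^{-1}(\Phi(Z))$. Since $A'^\top W(Z')=\mathsf G$ has rank $k$, the matrix $W(Z')$ is invertible. So $A'=TA$ for the invertible matrix $T=W(Z')^{-\top}W(Z)^\top$. In particular, there are only countably many candidates $A'$.

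Suppose a candidate satisfies $g(A',x)=g(A,x)$ for all $x$. The two losses agree at $x=0$, so $\phi(TAx)=\phi(Ax)$ for all $x$. Since $A$ has rank $k$, Lemma~\ref{lem:sym} shows that $A'$ is a row permutation of $A$, up to a shift.

For every other candidate, $g(A',x)-g(A,x)$ is a nonzero analytic function of $x$, so it vanishes only on a null set. Hence a.e.\ choice of $x^{(n)}$ excludes all these candidates at once. Fubini's theorem completes the proof.
\end{proof}

\end{document}
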